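# The Number of Funds Needed to Achieve the Best Portfolio in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

For a market with $m$ assets and $n$ trading periods, consider a family of non-anticipating investment strategies, each starting with one dollar and neither borrowing nor selling short. Let $N_n$ be the least size of a family such that, on every sequence of asset prices, some member earns at least as much as the best constant rebalanced portfolio in hindsight. Ordentlich and Cover showed that a single strategy needs exactly $1/V_n$ dollars to do this, where $1/V_n$ is the Shtarkov sum. We show that $N_n\sim 1/V_n$ for fixed $m$ as $n\to\infty$. For two assets the difference is $O(\log^{3/2}n)$. In the same limit, $k$ bits of inside information raise the max-min wealth ratio to $(1-o(1))\min\{1,2^kV_n\}$, uniformly in $k$. Also, the largest probability with which a randomized investor can match the best portfolio, whatever the price sequence, is $(1-o(1))V_n$. For a bond and a stock with daily returns in a given interval, the number of strategies needed is within $O(\log^{3/2}n)$ of the binomial lattice price of the hindsight allocation option.

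**Key words:** Portfolio selection, universal portfolio, inside information, survivorship, derivative security.

## 1 Introduction

An investor who cannot be right in advance can still open several funds and advertise the one that did well. In this paper we ask how many funds it takes to be sure that one of them does as well as hindsight.

The target is $S_n^*$, the wealth earned from one dollar by the best constant rebalanced portfolio for the observed prices. Ordentlich and Cover (1998) proved that the largest fraction of $S_n^*$ which one non-anticipating strategy can guarantee on all price sequences is $V_n$, where

$$
\frac1{V_n}=\sum_{n_1+\cdots+n_m=n}\binom{n}{n_1,\dots,n_m}\prod_{j=1}^m\Big(\frac{n_j}{n}\Big)^{n_j}\sim\frac{\sqrt\pi}{\Gamma(m/2)}\Big(\frac n2\Big)^{(m-1)/2}. \tag{1}
$$

Thus hindsight costs $1/V_n$ dollars.

Suppose that the investor pays in funds instead. He announces $N$ strategies and gives each one dollar. Nature then chooses the prices, and the investor wins if at least one fund finishes with $S_n^*$ or more. Let $N_n$ be the least $N$ for which he can always win. The funds together form one strategy with $N$ dollars, so $N_n\ge 1/V_n$.

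There are several reasons to expect $N_n$ to be much larger. The funds cannot pool their money at the end. If there are only about $1/V_n$ of them, then on the worst sequences nearly all their combined wealth must reach a single fund through trading alone. No lottery is available to bring this about, and nature, who knows the strategies, can move prices against the leading fund or hardly move them at all. Finally, no shortfall is tolerated, so no grid of constant rebalanced portfolios will do, however fine.

Our main result is that these obstacles cost nothing to first order. For every fixed $m\ge2$,

$$
\frac1{V_n}\le N_n\le\frac1{V_n}\left(1+O\Big(\frac{(\log n)^{m-1/2}}{\sqrt n}\Big)\right). \tag{2}
$$

In particular, $N_n\sim\sqrt{\pi n/2}$ for two assets. The price of hindsight is asymptotically the same in funds as in dollars.

The result can be read in three ways.

- It measures the power of selective reporting, a worst-case form of the survivorship effect studied by Brown, Goetzmann, Ibbotson, and Ross (1992).
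- It gives the cost of hindsight in bits. An informant who knows all future prices and sends $k$ bits before trading begins is selecting one of $2^k$ strategies. We show that each bit asymptotically doubles the max-min ratio until that ratio reaches one.
- It gives the best odds of matching $S_n^*$ with one dollar. By choosing a fund at random, the investor succeeds with probability at least $(1-o(1))V_n$ on every price sequence. No randomized strategy guarantees more than $V_n$.

The construction has two parts. Most funds are grouped in teams, whose members follow a common hedge and take opposite sides of small additional trades. In a volatile market these trades move almost all of a team's wealth to one member. Nature can prevent this only by moving prices predictably, and one extra member profits when it does. In a quiet market the teams fail, but then one of a few other funds matches $S_n^*$ directly.

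Universal portfolios were introduced by Cover (1991), and their worst-case performance was bounded by Cover and Ordentlich (1996). The sum (1) comes from Shtarkov's (1987) work on data compression. Later research has reduced the computation required (Kalai and Vempala (2002); Jézéquel, Ostrovskii, and Gaillard (2022)) and has hedged other hindsight payoffs (Garivaltis (2018a, 2018b)). This work concerns a single strategy, and we know of no earlier study of $N_n$.

Kelly (1956) and Barron and Cover (1988) showed that a bit of side information adds at most one bit to expected log wealth in a stochastic market, with equality in horse races. Clemente, Hromkovič, Komm, and Kudahl (2016) found the worst-case value of advice bits for selling an asset once. In data compression, Rissanen (1996) approached Shtarkov's code length by first naming a cell of parameters, and Balasubramanian (1997) interpreted the corresponding volume as a count of distinguishable distributions. We use a similar division into cells.

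When fair lotteries or digital options are available, it is classical that a fraction $p$ of a target can be exchanged for the whole target with probability $p$. See Bell and Cover (1988), Föllmer and Leukert (1999), and Foster and Young (2010) for uses of this device. Our task is to obtain its effect from long positions in assets whose prices are set by an opponent.

Section 2 gives notation. Section 3 proves (2) and derives the results on randomization and inside information. Section 4 compares the number of funds with the price of the hindsight allocation option in restricted markets.

## 2 Notation and definitions

The number of assets $m\ge2$ is fixed, and constants in $O(\cdot)$ depend only on $m$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\mathbf e_j$ is the $j$th unit vector.

A market sequence $\mathbf x^n=\mathbf x_1,\dots,\mathbf x_n$ consists of non-zero vectors in $\mathbb R^m_+$. The entry $x_{tj}$ is the factor by which the price of asset $j$ changes on day $t$. A portfolio is a point of the simplex $\mathcal B=\{\mathbf b\in\mathbb R^m_+:\sum_jb_j=1\}$. For a non-empty compact set $K\subseteq\mathcal B$, write

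$$
S_n(\mathbf b)=\prod_{t=1}^n\mathbf b\cdot\mathbf x_t,\qquad S_n^*(K)=\max_{\mathbf b\in K}S_n(\mathbf b),\qquad S_n^*=S_n^*(\mathcal B).
$$

Note that $S_n^*>0$. A *fund* is a non-anticipating strategy $\hat{\mathbf b}_t=\hat{\mathbf b}_t(\mathbf x^{t-1})\in\mathcal B$, $t=1,\dots,n$. Its wealth is $\hat S_n=\prod_t\hat{\mathbf b}_t\cdot\mathbf x_t$.

**Definition 1** *A family of $N$ funds guarantees the ratio $\lambda$ if*
$$\max_{1\le i\le N}\hat S_n^{(i)}\ge\lambda S_n^*$$
*for every market sequence. The least size of such a family is $N_n(\lambda)$, and $N_n=N_n(1)$. The supremum of the ratios guaranteed by families of $N$ funds is $V_n(N)$.*

Each fund can compute the holdings of the others from past prices, but no money passes between funds. No family guarantees $\lambda>1$, since prices may stay constant.

A *horse race* is a market sequence $\mathbf e_{j_1},\dots,\mathbf e_{j_n}$, where $j^n\in\{1,\dots,m\}^n$. The wealths of any fund on the $m^n$ horse races sum to one. We define the *price* of $K$ as the sum of $S_n^*(K)$ over all horse races:

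$$
H(K)=\sum_{j^n}\max_{\mathbf b\in K}\prod_{t=1}^nb_{j_t}.
$$

Then $\bar H_n:=H(\mathcal B)=1/V_n$. Each term of the sum in (1) is at most one, so $\bar H_n\le(n+1)^{m-1}$. Let $\bar H_n'$ denote the same quantity for $m-1$ assets. It is the price of a facet of $\mathcal B$, it equals $1$ when $m=2$, and it is $O(n^{(m-2)/2})$ by (1).

We use the following construction of Ordentlich and Cover (1998). Given a probability distribution $w$ on the sequences $j^n$, define a fund by

$$
\hat b_{tj}\ \propto\sum_{j^n:\,j_t=j}w(j^n)\prod_{i<t}x_{ij_i}. \tag{3}
$$

If all these weights vanish, the fund is already ruined and any portfolio may be used. The daily returns telescope, giving

$$
\hat S_n=\sum_{j^n}w(j^n)\prod_{t=1}^nx_{tj_t}. \tag{4}
$$

## 3 Worst-case analysis

**Theorem 1 (Number of funds)** *For each $m\ge2$ there is a constant $C_m$ such that, for all $n\ge2m$ and $0<\lambda\le1$,*

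$$
\frac{\lambda}{V_n}\le N_n(\lambda)\le\frac\lambda{V_n}+C_m\Big(\lambda\,n^{(m-2)/2}(\log n)^{m-1/2}+(\log n)^{3(m-1)/2}\Big).
$$

**Remark:** Taking $\lambda=1$ gives (2). For $m=2$ it gives $0\le N_n-1/V_n=O(\log^{3/2}n)$. The constants produced by our proof are large, and we have not tried to reduce them.

**Remark:** A family that guarantees $\lambda$ at time $n$ also does so at every earlier time, because nature may hold prices constant from then on. Listing the families for the horizons $2,4,8,\dots$ in turn therefore gives one infinite list of funds, of which the first $O(1/V_n)$ guarantee the ratio $1$ at each time $n$.

It is instructive to try some simpler families first. A mixture of constant rebalanced portfolios earns $S_n^*$ only if all its weight lies on maximizers of $S_n(\mathbf b)$. Take $\mathbf x_1=\mathbf e_1$ and $\mathbf x_2=a\mathbf e_1+\mathbf e_2$ with $0\le a<1/2$, followed by constant prices. The maximizer is unique and has $b_1=1/(2-2a)$. Hence no finite family of such mixtures guarantees the ratio $1$.

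A better attempt uses one fund for each type $\mathbf k=(n_1,\dots,n_m)$. Let $w$ in (3) be uniform on the sequences in which each $j$ occurs $n_j$ times, and call the resulting wealth $\hat S_n^{\mathbf k}$. By (4),

$$
S_n(\mathbf b)=\sum_{\mathbf k}\binom n{n_1,\dots,n_m}b_1^{n_1}\cdots b_m^{n_m}\,\hat S_n^{\mathbf k}\le\max_{\mathbf k}\hat S^{\mathbf k}_n .
$$

Thus $N_n\le\binom{n+m-1}{m-1}$ for all $m$ and $n$. This bound is of order $1/V_n^2$.

The proof of Theorem 1 uses five lemmas. The first two concern prices. Part (a) of Lemma 1 is the argument of Ordentlich and Cover (1998) applied to a subset of $\mathcal B$; see also Garivaltis (2018a).

**Lemma 1** *Let $K\subseteq\mathcal B$ be non-empty and compact.*

*(a) There is a fund, called the hedge of $K$, with $\hat S_n\ge S_n^*(K)/H(K)$ on every market sequence.*

*(b) Let $\alpha,\alpha'\ge0$. If $\alpha b_j\le\alpha'b_l$ for all $\mathbf b\in K$, then every portfolio used by the hedge satisfies the same inequality.*

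*(c) If $K$ lies in a slice $\{\mathbf b\in\mathcal B:b_j=c\}$, then $H(K)\le\bar H'_n$.*

**Proof:** In (3) take $w(j^n)=\max_{\mathbf b\in K}\prod_tb_{j_t}/H(K)$, and use a fixed point of $K$ after ruin. Comparing (4) term by term with the expansion of $S_n(\mathbf b)$ gives (a).

For (b), suppose two index sequences agree except in place $t$, where the first has $j$ and the second has $l$. Then $\alpha$ times the weight $w$ of the first is at most $\alpha'$ times that of the second. Summing in (3) gives $\alpha\hat b_{tj}\le\alpha'\hat b_{tl}$.

For (c), the slice is the convex hull of the $m-1$ portfolios $\mathbf q_i=c\,\mathbf e_j+(1-c)\mathbf e_i$, $i\ne j$. For every $\mathbf b$ in this hull,

$$
\prod_tb_{j_t}\le\sum_{i^n}\Big(\max_{\mathbf a}\prod_ta_{i_t}\Big)\prod_tq_{i_tj_t},
$$

where $\mathbf a$ ranges over probability vectors on $m-1$ points. The right side summed over $j^n$ is $\bar H'_n$. $\Box$

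**Lemma 2** *Let $K\subseteq\mathcal B$ be compact and convex, and suppose it meets the hyperplane $b_j=c$. Let $K^-$ and $K^+$ be its parts with $b_j\le c$ and $b_j\ge c$. Then*
$$H(K^-)+H(K^+)\le H(K)+\bar H_n'.$$

**Proof:** Let $K^0=K^-\cap K^+$ and fix a market sequence. By symmetry, suppose that $S_n^*(K)$ is attained in $K^+$. The segment from a maximizer over $K^-$ to a maximizer over $K^+$ meets $K^0$. Since $S_n(\mathbf b)$ is log-concave, $S^*_n(K^0)\ge S_n^*(K^-)$. Hence

$$S_n^*(K^-)+S_n^*(K^+)\le S_n^*(K)+S_n^*(K^0).$$

Sum over the horse races and apply Lemma 1(c). $\Box$

The next lemma takes the place of a lottery. Numbers $z_1,\dots,z_n\in[-1,1]$ are revealed in turn. A *bettor* starts with capital $1$, chooses $\theta_t\in[-\frac12,\frac12]$ as a function of $z_1,\dots,z_{t-1}$, and has his capital multiplied by $1+\theta_tz_t$. The idea of adding a bettor who profits when a martingale fails to converge comes from game-theoretic probability (Shafer and Vovk (2001)).

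**Lemma 3** *For every $N\ge2$ there are $N+1$ bettors with the following property. Whenever $\sum_tz_t^2\ge192\log(2N^2)$, one of them finishes with capital at least $N-1$.*

**Proof:** The first $N$ bettors play against each other. Before each round, rank their capitals as $W_1\ge\dots\ge W_N$, breaking ties by a fixed rule. For each even $k$, the bettor of rank $k$ chooses $\theta=1/2$ and the bettor of rank $k-1$ chooses $\theta=-W_k/(2W_{k-1})$. An unpaired bettor chooses $0$. The outcome $z$ then moves $W_kz/2$ from rank $k-1$ to rank $k$. The capitals stay positive and their sum stays equal to $N$.

Define

$$
\Phi=\sum_{k=1}^N\sqrt{W_k}-\sqrt N,\qquad U=\sum_{k\ge2}\sqrt{W_k},\qquad U'=\sum_{k\text{ even}}\sqrt{W_k}.
$$

The ranking gives $U/2\le U'\le U$. Since $\sqrt{A+W}\le\sqrt A+\frac12\sqrt W$ for $0<W\le A$, adding the capitals one at a time gives $\sqrt N\le\sqrt{W_1}+U/2$. Also $W_1\le N$. Therefore

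$$
0<U/2\le\Phi\le U. \tag{5}
$$

At even ranks we use $\sqrt{1+y}\le1+y/2-y^2/16$, valid for $|y|\le1/2$. At odd ranks we use $\sqrt{1+y}\le1+y/2$. The value of $\Phi$ after the round then satisfies

$$
\Phi_{\rm new}\le\Phi+\alpha z-\frac{U'z^2}{64},\qquad\text{where }\ \alpha=\frac14\sum_{k\text{ even}}\Big(\sqrt{W_k}-\frac{W_k}{\sqrt{W_{k-1}}}\Big).
$$

We have $0\le\alpha\le U/4$, so $\beta=\alpha/\Phi$ lies in $[0,\frac12]$ by (5). Also $U'\ge\Phi/2$. Hence

$$
\Phi_{\rm new}\le\Phi\,\Big(1+\beta z-\frac{z^2}{128}\Big)\le\Phi\,(1+\beta z)\,e^{-z^2/192}, \tag{6}
$$

where the last step uses $1+\beta z\le3/2$.

The number $\beta$ is known before the round, and the last bettor chooses $\theta=\beta$. If his final capital exceeds $N$, we are done. Otherwise, (6) and the initial bound $\Phi\le N$ show that finally

$$\Phi\le N^2\exp\Big(-\sum_tz_t^2/192\Big)\le\tfrac12 .$$

Then $U\le1$ by (5). Thus $\sum_{k\ge2}W_k\le U^2\le1$, and $W_1\ge N-1$. $\Box$

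We now measure how much opportunity for betting a market sequence offers. Assume $n\ge2m$. For each market sequence fix a maximizer $\mathbf b^*$ of $S_n(\mathbf b)$, and put

$$
\mathbf y_t=\frac{\mathbf x_t}{\mathbf b^*\cdot\mathbf x_t},\qquad\bar b_j=\max\{b_j^*,1/n\}.
$$

The Kuhn–Tucker conditions for $\mathbf b^*$ read

$$
\sum_ty_{tj}\le n,\quad\text{with equality if }b_j^*>0. \tag{7}
$$

Together with $\mathbf b^*\cdot\mathbf y_t=1$, they give

$$
\bar b_j\,y_{tj}\le1\quad\text{for all }t,j. \tag{8}
$$

Define the *variation* between assets $j$ and $l$ as

$$
R_{jl}=\min\{\bar b_j,\bar b_l\}^2\sum_t(y_{tj}-y_{tl})^2 .
$$

We compare it with the threshold

$$
v=192\,(144m)^2\log(2\bar N^2),\qquad\text{where }\ \bar N=4^m(n+1)^{m-1}+2.
$$

Note that $v\ge4$ and $v=O(\log n)$.

Call a portfolio $\mathbf b$ *close to* $\mathbf b^*$ if $\bar b_j/3\le b_j\le3\bar b_j$ for all $j$. A *box* is a non-empty set

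$$\{\mathbf b\in\mathcal B:\ s_j\le b_j\le2s_j\text{ for all }j\},$$

where each $s_j$ is a power of two in $[1/(4n),1/2]$. Every portfolio whose entries are all at least $1/(2n)$ lies in a box.

**Lemma 4 (Volatile markets)** *Let $K$ be a non-empty compact subset of a box, let $j\ne l$, and let $0<\Lambda\le4^m$. There is a team $\mathcal T(K,j,l,\Lambda)$ of at most $\Lambda H(K)+3$ funds with the following property. If $R_{jl}\ge v$ and $K$ contains a portfolio close to $\mathbf b^*$, then some member earns at least $\Lambda S_n^*(K)$.*

**Proof:** Let $\hat{\mathbf b}_t$ be the hedge of $K$. By Lemma 1(b), the ratios $\hat b_{ti}/s_i$, $i=1,\dots,m$, are within a factor of two of each other. Their average with weights proportional to $s_i$ is $1/\sum_is_i\in[1,2]$. Hence

$$s_i/2\le\hat b_{ti}\le4s_i\quad\text{for all }t,i.$$

Put $\rho=\frac12\min\{s_j,s_l\}$ and

$$
z_t=\frac{\rho\,(x_{tj}-x_{tl})}{\hat{\mathbf b}_t\cdot\mathbf x_t}\in[-1,1].
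$$

Apply Lemma 3 with $N=\lceil\Lambda H(K)\rceil+1\le\bar N$. To the bettor who chooses $\theta_t$, assign the fund that holds

$$\hat{\mathbf b}_t+\theta_t\rho\,(\mathbf e_j-\mathbf e_l)\in\mathcal B.$$

The wealth of this fund is the wealth of the hedge times the capital of the bettor. There are $N+1\le\Lambda H(K)+3$ funds.

Suppose that $K$ contains a portfolio close to $\mathbf b^*$. Then $\bar b_i/6\le s_i\le3\bar b_i$ for all $i$. Thus $\rho\ge\min\{\bar b_j,\bar b_l\}/12$, and $\hat{\mathbf b}_t\cdot\mathbf y_t\le12m$ by (8). If also $R_{jl}\ge v$, then

$$\sum_tz_t^2\ge\frac{R_{jl}}{(144m)^2}\ge192\log(2N^2).$$

Some fund therefore earns at least $(N-1)S_n^*(K)/H(K)\ge\Lambda S_n^*(K)$. $\Box$

When all variations are small, we use the fact that by (7) the relative returns of the assets held by $\mathbf b^*$ sum to zero. If their running sums stay small, a fund that leans against them does at least as well as $\mathbf b^*$. This is the kind of pathwise gain from trading against price moves that is familiar from Fernholz (2002). If a running sum becomes large, a fund that takes its profit at that moment does the job instead.

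**Lemma 5 (Quiet markets)** *There is a family of $O((\log n)^{3(m-1)/2})$ funds, one of which earns at least $S_n^*$ whenever $R_{jl}<v$ for all $j\ne l$.*

**Proof:** Put

$$\eta=\frac1{32\,m^{3/2}\sqrt v},\qquad L=\frac1{78\,m\eta}.$$

*The funds.* A *design* consists of an asset $l$, a set $J$ of other assets, and for each $j\in J$ a power of two $s_j\in(1/(2n),1]$ and an integer $k_j\in[1,2/\eta+2]$. For $\boldsymbol\theta$ in the cube $[-\eta,\eta]^J$, put

$$
\mathbf p(\boldsymbol\theta)=\mathbf e_l+\sum_{j\in J}(k_j\eta+\theta_j)\,s_j\,(\mathbf e_j-\mathbf e_l).
$$

We keep only the designs for which $\mathbf p(\boldsymbol\theta)\in\mathcal B$ throughout the cube. Their number is $O((\eta^{-1}\log n)^{m-1})=O((\log n)^{3(m-1)/2})$.

For a given design, define the observable vectors $\mathbf g_t,\mathbf G_t\in\mathbb R^J$ by

$$
g_{tj}=\frac{s_j(x_{tj}-x_{tl})}{\mathbf p(\mathbf 0)\cdot\mathbf x_t},\qquad\mathbf G_t=\mathbf g_1+\dots+\mathbf g_t,\qquad \mathbf G_0=\mathbf 0,
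$$

with $\mathbf g_t=\mathbf 0$ if the denominator vanishes. The design contributes $2|J|+1$ funds, each holding $\mathbf p(\boldsymbol\theta_t)$ on day $t$.

- The *contrarian* uses $\boldsymbol\theta_t=-(\eta/L)\mathbf G_{t-1}$ if this vector lies in the cube, and $\mathbf 0$ otherwise.
- For each $j\in J$ and each sign, a *profit taker* uses $\boldsymbol\theta_t=\pm\eta\,\mathbf e_j$ up to and including the first day on which $\pm G_{tj}\ge L$. It uses $\mathbf 0$ afterwards.

*The design that fits the market.* Suppose that all variations are below $v$. Let $b_l^*$ be a largest entry of $\mathbf b^*$, so that $\bar b_j\le b^*_l=\bar b_l$ for all $j$. Let $J=\{j\ne l:b_j^*>0\}$. If $J$ is empty, the fund that holds $\mathbf e_l$ earns $S_n^*$.

Otherwise, for $j\in J$ choose $s_j$ with $s_j\le\bar b_j<2s_j$. Then choose $k_j$ so that

$$\delta_j:=k_j\eta-b_j^*/s_j\in[\eta,2\eta).$$

These choices lie in the allowed ranges, and

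$$
\mathbf p(\boldsymbol\theta)=\mathbf b^*+\sum_{j\in J}(\delta_j+\theta_j)\,s_j\,(\mathbf e_j-\mathbf e_l).
$$

Here $0\le\delta_j+\theta_j\le3\eta$, $s_j\le b_l^*$, and $3m\eta\le1/2$. So $\mathbf p(\boldsymbol\theta)\in\mathcal B$, and this design was kept.

Define $\mathbf a_t\in\mathbb R^J$ by $a_{tj}=s_j(y_{tj}-y_{tl})$, and let $A=\sum_t|\mathbf a_t|^2$. By (8), (7), and the bound on the variations,

$$
|a_{tj}|\le1,\qquad\sum_t\mathbf a_t=\mathbf 0,\qquad A\le mv .
$$

We have $\mathbf p(\boldsymbol\theta)\cdot\mathbf y_t=1+(\boldsymbol\delta+\boldsymbol\theta)\cdot\mathbf a_t$. The absolute value of the last inner product is at most $1/2$ and at most $3\eta\sqrt m\,|\mathbf a_t|$. Moreover $\mathbf g_t=\mathbf a_t/(1+\boldsymbol\delta\cdot\mathbf a_t)$ and $|\boldsymbol\delta|\le2\eta\sqrt m$, so

$$
|\mathbf g_t|\ge\tfrac23|\mathbf a_t|,\qquad|\mathbf g_t-\mathbf a_t|\le4\eta\sqrt m\,|\mathbf a_t|^2. \tag{9}
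$$

Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ and $\sum_t\boldsymbol\delta\cdot\mathbf a_t=0$, every fund of the design satisfies

$$
\log\frac{\hat S_n}{S_n^*}\ge\sum_t\boldsymbol\theta_t\cdot\mathbf a_t-9m\eta^2A\ge\sum_t\boldsymbol\theta_t\cdot\mathbf g_t-13m\eta^2A. \tag{10}
$$

*One of its funds succeeds.* Suppose first that $|G_{tj}|\ge L$ for some $t$ and $j$. The corresponding profit taker has

$$
\sum_t\boldsymbol\theta_t\cdot\mathbf g_t\ge\eta L=\frac1{78m}>\frac{13}{1024m}=13m^2\eta^2v\ge13m\eta^2A .
$$

By (10) it earns at least $S_n^*$.

Otherwise the contrarian uses $-(\eta/L)\mathbf G_{t-1}$ every day. Since $\sum_t\mathbf a_t=\mathbf 0$, (9) gives

$$|\mathbf G_n|^2\le16m\eta^2A^2\le\frac{A}{64m}\le\frac A9.$$

Expanding $|\mathbf G_n|^2$ and using (9) again, we obtain

$$
\sum_t\boldsymbol\theta_t\cdot\mathbf g_t=\frac\eta{2L}\Big(\sum_t|\mathbf g_t|^2-|\mathbf G_n|^2\Big)\ge\frac\eta{2L}\Big(\frac49-\frac19\Big)A=13m\eta^2A .
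$$

By (10) the contrarian earns at least $S_n^*$. $\Box$

**Proof of Theorem 1:** If $N$ funds guarantee $\lambda$, then $\sum_i\hat S_n^{(i)}\ge\lambda S_n^*$ on every horse race. Summing over the races gives $N\ge\lambda/V_n$.

For the upper bound we combine three groups of funds.

*First group.* Let $k_0=\lfloor\log_2n\rfloor+1$. Cut $\mathcal B$ into closed convex pieces along the hyperplanes $b_j=2^{-k}$, for $1\le j\le m$ and $1\le k\le k_0$. Cut one piece at a time, and only when the hyperplane passes through its relative interior. On each final piece, every coordinate is confined either to an interval $[2^{-k},2^{-k+1}]$ or to $[0,2^{-k_0}]$, and these intervals determine the piece.

Every portfolio has an entry of at least $1/m$, which leaves $O(1)$ choices for one of the intervals. So the number of pieces is $M=O((\log n)^{m-1})$. There were $M-1$ cuts, and Lemma 2 gives

$$
\sum_{\text{pieces }K}H(K)\le\bar H_n+M\bar H'_n .
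$$

For each piece $K$ that lies in a box, take the team $\mathcal T(K,1,2,\lambda)$. This uses at most $\lambda\bar H_n+\lambda M\bar H_n'+3M$ funds.

*Second group.* Let $\mathcal C$ be the set of numbers $(1+v^{-1/2})^k/n$, $k=0,1,\dots$, that are less than one. It has $O(\log^{3/2}n)$ elements. Consider the non-empty intersections $K$ of a box with a slice $\{b_i=c\}$, where $1\le i\le m$ and $c\in\mathcal C$. For each such $K$ and each pair $j<l$, take the team $\mathcal T(K,j,l,4^m\lambda)$.

On a slice, $b_i$ is fixed and the largest other entry lies between $(1-c)/(m-1)$ and $1-c$. So a slice meets $O((\log n)^{m-2})$ boxes. By Lemma 1(c), this group has $O\big((\log n)^{m-1/2}(\lambda\bar H_n'+1)\big)$ funds.

*Third group.* Take the funds of Lemma 5.

Since $\bar H'_n=O(n^{(m-2)/2})$ and $m-\frac12\le\frac32(m-1)$, the total size is within the stated bound. We now show that the family guarantees $\lambda$.

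If all variations are below $v$, the third group succeeds. If all $b_j^*\ge1/n$ and $R_{12}\ge v$, then $\mathbf b^*$ is close to itself, and a piece containing it lies in a box because $2^{-k_0}<1/n$. The first group then succeeds by Lemma 4.

In the remaining case, $R_{jl}\ge v$ for some pair, and either some $b_i^*<1/n$ or $R_{12}<v$. It suffices to find a portfolio $\mathbf b$ on one of the slices of the second group which is close to $\mathbf b^*$, has all entries at least $1/(2n)$, and satisfies

$$S_n(\mathbf b)\ge4^{-m}S_n^*.$$

Indeed, such a $\mathbf b$ lies in one of the sets $K$ of the second group. By Lemma 4, a member of $\mathcal T(K,j,l,4^m\lambda)$ then earns at least $4^m\lambda S_n(\mathbf b)\ge\lambda S_n^*$.

Suppose that $b_i^*<1/n$ for some $i$. Take $\mathbf b=(1-m/n)\mathbf b^*+\boldsymbol\varepsilon$, where $\varepsilon_i\in(0,1/n]$ is chosen to make $b_i=1/n\in\mathcal C$, and the other entries of $\boldsymbol\varepsilon$ equal

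$$\frac{m/n-\varepsilon_i}{m-1}\in\Big[\frac1n,\frac2n\Big].$$

For every asset $k$ we have $\max\{b_k^*/2,1/n\}\le b_k\le b_k^*+2/n$, so $\mathbf b$ is close to $\mathbf b^*$. Also $S_n(\mathbf b)\ge(1-m/n)^nS_n^*\ge4^{-m}S_n^*$, because $n\ge2m$.

Suppose instead that all entries of $\mathbf b^*$ are at least $1/n$ and that $R_{12}<v$. By symmetry assume $b_1^*\le b_2^*$. Choose $\theta\in[0,v^{-1/2}]$ with $(1+\theta)b_1^*\in\mathcal C$, and take

$$\mathbf b=\mathbf b^*+\theta b_1^*(\mathbf e_1-\mathbf e_2).$$

As $\theta\le1/2$, this portfolio is close to $\mathbf b^*$ and has entries at least $1/(2n)$. The numbers $a_t=b_1^*(y_{t1}-y_{t2})$ lie in $[-1,1]$ by (8) and sum to zero by (7). Hence

$$
\log\frac{S_n(\mathbf b)}{S_n^*}=\sum_t\log(1+\theta a_t)\ge-\theta^2R_{12}\ge-1 .
$$

Since $e^{-1}\ge4^{-m}$, the proof is complete. $\Box$

### 3.1 Game-theoretic analysis

Ordentlich and Cover (1998) also let both players randomize, with expected payoff $E\phi(\hat S_n/S_n^*)$. For concave non-decreasing $\phi$ they found the value $\phi(V_n)$, attained by a pure strategy of the investor. Theorem 1 gives the asymptotic value without concavity, for payoffs that stop increasing once the target is reached.

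**Theorem 2** *Fix $m$ and a non-decreasing function $\phi$ on $[0,\infty)$ which has $\phi(0)=0$ and is constant on $[1,\infty)$. As $n\to\infty$, the lower and upper values of the game with payoff $E\phi(\hat S_n/S_n^*)$, divided by $V_n$, both converge to*
$$\kappa=\sup_{0<\lambda\le1}\frac{\phi(\lambda)}\lambda\in[0,\infty].$$
*In particular, with the supremum taken over randomized investment strategies,*
$$\sup\ \inf_{\mathbf x^n}\ \Pr\{\hat S_n\ge S_n^*\}\sim V_n .$$

**Proof:** Let nature choose each horse race with probability $V_nS_n^*$. Then every strategy has $E(\hat S_n/S_n^*)=V_n$. If $\kappa$ is finite, then $\phi(\lambda)\le\kappa\lambda$ for all $\lambda\ge0$, so the upper value is at most $\kappa V_n$.

Now fix $\lambda\in(0,1]$, and let the investor choose uniformly among $N_n(\lambda)$ funds that guarantee $\lambda$. On every sequence his expected payoff is at least $\phi(\lambda)/N_n(\lambda)$. By Theorem 1, $V_nN_n(\lambda)\to\lambda$. Taking the supremum over $\lambda$ proves the first claim. The second is the case in which $\phi$ is the indicator of $[1,\infty)$. $\Box$

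### 3.2 The value of inside information

An investor who receives a $k$-bit message about the future before trading begins has max-min ratio $V_n(2^k)$.

**Theorem 3** *For each fixed $m$ there are numbers $\varepsilon_n\to0$ such that, for all $N\ge1$,*
$$(1-\varepsilon_n)\min\{1,NV_n\}\le V_n(N)\le\min\{1,NV_n\}.$$

**Proof:** The upper bound follows from constant prices and from summing over the horse races.

By (1), Theorem 1 has the form $N_n(\lambda)\le(1+\gamma_n)\lambda/V_n+D_n$, where $\gamma_n\to0$ and $D_n=O((\log n)^{3(m-1)/2})$. For large $n$ and $N\ge n^{1/4}$, this shows that $N$ funds guarantee

$$\lambda=\min\Big\{1,\frac{(N-D_n)V_n}{1+\gamma_n}\Big\},$$

which gives the lower bound uniformly in this range.

For $N<n^{1/4}$ it suffices to prove

$$
V_n(N)\ge\frac1h,\qquad\text{where }\ h=\frac{\bar H_n+(N-1)\bar H_n'}N, \tag{11}
$$

because $\bar H_n'/\bar H_n=O(n^{-1/2})$. Let $K[a,c]=\{\mathbf b\in\mathcal B:a\le b_1\le c\}$. Its price is continuous in $c$, and at $c=a$ it is at most $\bar H'_n\le h$. Put $c_0=0$, and let $c_i$ be the largest $c\le1$ with $H(K[c_{i-1},c])\le h$.

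If $c_N<1$, then each of these $N$ slabs has price exactly $h$, and Lemma 2 gives

$$Nh\le H(K[0,c_N])+(N-1)\bar H_n'.$$

But $H(K[0,c_N])<\bar H_n$, as the race always won by asset $1$ shows. This contradicts the definition of $h$. So the $N$ slabs cover $\mathcal B$, and their hedges establish (11). $\Box$

## 4 The hindsight allocation option

The hindsight allocation option of Ordentlich and Cover (1998) pays $S_n^*$ at time $n$. By Theorem 1, its cost in an unrestricted market is asymptotically the number of funds needed to match it. We now compare the two quantities in the two models for which those authors priced the option.

### 4.1 Binomial lattice

Let $-1\le d<r<u$. The lattice has the two outcomes

$$\mathbf x^{u}=(1+u,\,1+r),\qquad\mathbf x^d=(1+d,\,1+r).$$

The martingale measure $Q$ chooses them independently each day, with probabilities $p_u=(r-d)/(u-d)$ and $p_d=1-p_u$. The price of the option is $H_n=(1+r)^{-n}E^QS_n^*$. For fixed parameters it grows like $\sqrt n$ (Ordentlich and Cover (1998)).

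**Theorem 4** *Suppose that each day the bond has price relative $1+r$ and the stock has any price relative in $[1+d,1+u]$. Let $N_n^{u,d,r}$ be the least number of funds such that one of them earns at least $S_n^*$ on every such sequence. There is an absolute constant $C$ such that, for all $n\ge4$,*
$$H_n\le N_n^{u,d,r}\le H_n+C\log^{3/2}n .$$
*The same bounds hold if only the $2^n$ lattice sequences are allowed.*

**Proof:** Every fund has $E^Q\hat S_n=(1+r)^n$. If one of $N$ funds earns at least $S_n^*$ on each lattice sequence, then taking the expectation of their total wealth gives $N\ge H_n$.

For the upper bound, write $\mathbf x_t=\alpha_t\mathbf x^u+(1-\alpha_t)\mathbf x^d$ with $\alpha_t\in[0,1]$, and define

$$
\pi(\mathbf b)=\frac{(p_u\,\mathbf b\cdot\mathbf x^u,\ p_d\,\mathbf b\cdot\mathbf x^d)}{1+r},\qquad\mathbf x_t'=(1+r)\Big(\frac{\alpha_t}{p_u},\frac{1-\alpha_t}{p_d}\Big).
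$$

The map $\pi$ is an affine injection of $\mathcal B$ into itself. It satisfies $\pi(\mathbf b)\cdot\mathbf x_t'=\mathbf b\cdot\mathbf x_t$ and $H(\pi(\mathcal B))=H_n$.

Let $K\subseteq\mathcal B$ be a closed interval. Then $\pi(K)$ is an interval, defined by two inequalities of the kind in Lemma 1(b). The hedge of $\pi(K)$, run on $\mathbf x_1',\dots,\mathbf x_n'$, therefore stays in $\pi(K)$. Applying $\pi^{-1}$ gives a fund that stays in $K$ and earns at least $S_n^*(K)/H(\pi(K))$.

For $m=2$, every set $K$ in the proof of Theorem 1 is an interval or a point. Repeat that proof with $\lambda=1$, using these funds as hedges and $H(\pi(K))$ as the price of $K$. Points still have price one, and Lemma 2 applies to the intervals $\pi(K)$. Lemma 4 holds because the new hedges stay in $K$ and the new prices are at most $\bar H_n$. Lemma 5 does not involve prices. The resulting family has at most $H_n+O(\log^{3/2}n)$ funds, with a constant independent of $u$, $d$, and $r$. $\Box$

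### 4.2 Geometric Brownian motion

In the Black–Scholes model with volatility $\sigma>0$ and duration $T$, Ordentlich and Cover (1998) found the price $H_{0,T}=1+\sqrt{\sigma^2T/(2\pi)}$. Suppose that here, unlike in the rest of the paper, funds may borrow and sell short, subject only to non-negative wealth. Then exactly $\lceil H_{0,T}\rceil$ funds are needed for one of them to match the option almost surely.

To see this, note that the payoff is a function of the final stock price, whose distribution is continuous. Divide the price axis into $\lceil H_{0,T}\rceil$ intervals, on each of which the payoff is worth at most one dollar. The market is complete, so one fund can replicate each part. Conversely, the discounted wealth of each fund is a supermartingale under the martingale measure, so fewer funds cannot suffice.

This is the classical use of digital options mentioned in the introduction. Theorems 1 and 4 reach the same count, up to lower-order terms, without leverage or completeness.

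## 5 Conclusion

For a fixed number of assets and a long horizon, the constant $V_n$ measures the cost of hindsight in several currencies at once. The best constant rebalanced portfolio can be matched on every market sequence with $1/V_n$ dollars, with $(1+o(1))/V_n$ one-dollar funds, or with one dollar and a message of $\log_2(1/V_n)+O(1)$ bits. With one dollar and no message, the best probability of matching it that can be guaranteed is $(1-o(1))V_n$.

Two questions remain open. We do not know whether $N_n-1/V_n$ is bounded for two assets. Nor do we know whether $N_n\sim1/V_n$ continues to hold when the number of assets is comparable to the number of trading periods.
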